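# Tight Bounds for Information-Theoretic Adversarial Attacks Over a Secret Subset of Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an attacker who may rewrite $k$ of $m$ independent observations and wants to remove their mutual information with a label taking a fixed number of values. Yi, Mudumbai and Xu posed this problem with the attacked subset fixed. We determine how far the attack can be improved by selecting the subset secretly from a public list of $N$ subsets.

For $N$ up to any fixed power of $m$, the worst-case number of coordinates needed is $\Theta(m/\log 2N)$. The upper bound holds for arbitrary marginal distributions, with the subset drawn before the data are seen. The lower bound holds for Gaussian data, even if the subset is selected afterwards.

For longer lists the two models separate. An attacker who selects afterwards needs $\Theta(m/\log 2N+\sqrt m)$ coordinates, while one who selects beforehand always needs $\Omega(m/\log^2m)$.

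## 1 Introduction

An attack that fools one classifier may leave the label readable by another. Yi, Mudumbai and Xu [1] therefore proposed to minimize the mutual information between the label and the attacked data. Wang et al. [2] showed that this problem is dual to robust learning under logarithmic loss.

Section 4 of [1] treats an attacker who controls a fixed set of $k$ coordinates, and analyzes independent Gaussian data. Such an attack can be very weak, because the receiver can discard the attacked coordinates. If the label is the sign of the sum of $m$ standard Gaussians, a fixed set of $o(m)$ coordinates removes almost no information. We ask how much stronger the attack becomes when the receiver is uncertain about the subset.

Some special cases are understood. Hidden Byzantine sensors can blind a detector whose observations are conditionally i.i.d. [3]. For independent data and an unrestricted, data-dependent subset, Marton's coupling [4] shows that $O(\sqrt m)$ changes suffice. The same concentration phenomenon is used against classifiers in [5].

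The closest work on subsets selected in advance concerns collective coin flipping [6], where a coalition tries to force the value of one given Boolean function. On uniform bits, $O(m/\log m)$ coordinates suffice [7], and $\Omega(m/\log^2m)$ can be necessary [8]. Friedgut [9] conjectured that $o(m)$ suffice for continuous variables. Filmus et al. [10] obtained $O(m\log\log m/\log m)$ for biased bits. The best bound we know for arbitrary alphabets is $O(m/\sqrt{\log m})$, obtained through an encoding into biased variables [11].

Our attacker faces two further demands. One attack must defeat every receiver, including those that search for signs of tampering, and it may use only $N$ subsets. We know of no earlier result on the resulting tradeoff. Our contributions are the following.

- We construct an attack, with the subset drawn in advance, that removes almost all label information using $O(m/\log 2N+m/\log m)$ coordinates. Its proof also gives the coalition bound $O(m/\log m)$ over every alphabet.
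- We show that $O(m/\log 2N+\sqrt m)$ coordinates suffice when the choice from the list may depend on the data.
- We prove lower bounds that match the first result for polynomially long lists and the second for all lists.

Section 2 formulates the problem and states the main theorem. Sections 3 and 4 derive the two attacks, and Section 5 proves the lower bounds.

**Notations:** Logarithms are natural and $[m]=\{1,\dots,m\}$. We write $h$ for binary entropy, $D$ for relative entropy and $\mathrm{TV}$ for total variation distance. A *$\delta$-random set* contains each element of $[m]$ independently with probability $\delta$.

## 2 Problem Formulation

Let $X=(X_1,\dots,X_m)$ have independent real coordinates. The label $U\in[M]$ has law $\pi$ and may depend on $X$ in any way. (The example in [1, Theorem 4.1] takes $U=X$. Its mutual information is infinite for $k<m$, so we use finite labels.)

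An *$(N,k)$-attack* consists of sets $T_1,\dots,T_N\subseteq[m]$ of size at most $k$ and a conditional law $p(J,E\mid U,X)$, where $J\in[N]$ and $E_i=0$ for $i\notin T_J$. The receiver knows the list and the law, but observes only $Y=X+E$. The attack is *committed* if $J$ is independent of $(U,X)$. The formulation of [1] is the case $N=1$.

Fix $M\ge2$ and $0<\eta<\log 2$. Let $k_{\rm any}(m,N)$ be the least $k$ such that every pair $(U,X)$ as above admits an $(N,k)$-attack with $I(U;Y)\le\eta$. Define $k_{\rm com}(m,N)$ in the same way using committed attacks.

**Theorem 2.1.** *There are $c,C>0$, depending only on $M$ and $\eta$, such that for all large $m$ and all $N\ge1$,*
$$
c\Big(\frac m{\log 2N}+\frac m{\log^2m}\Big)\le k_{\rm com}(m,N)\le C\Big(\frac m{\log 2N}+\frac m{\log m}\Big),
$$
$$
c\Big(\frac m{\log 2N}+\sqrt m\Big)\le k_{\rm any}(m,N)\le C\Big(\frac m{\log 2N}+\sqrt m\Big).
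$$
*In particular, both are $\Theta(m/\log 2N)$ when $N\le m^{O(1)}$.*

Theorem 2.1 combines Theorems 3.3, 4.1 and 5.1. We first reduce the upper bounds to finite alphabets. Fix $\theta\in(0,1/20]$ with
$$10\theta\log M+h(10\theta)\le\eta .$$

**Lemma 2.2.** *Suppose that for every $q$, and every label $U\in[M]$ jointly distributed with a uniform $Z\in[q]^m$, some $(N,k)$-attack produces $Z'\in[q]^m$ with*
$$\mathrm{TV}(P_{UZ'},\pi\otimes Q)\le4\theta\quad\text{for some law }Q.\tag{1}$$
*Then $k_{\rm any}(m,N)\le k$. If these attacks are committed, then $k_{\rm com}(m,N)\le k$.*

*Proof (of Lemma 2.2).* Write $X_i=\psi_i(V_i)$, where $\psi_i$ is the quantile function and $V$ is uniform on $(0,1)^m$. The attacker can sample $V$ given $X$. Put $Z_i=\lceil qV_i\rceil$ with $q$ a power of two.

By martingale convergence, $P(U=\cdot\mid Z)\to P(U=\cdot\mid V)$ in $L^1$. For large $q$, the law of $(U,V)$ is therefore within $\theta$ in total variation of the modified law that makes $U$ and $V$ conditionally independent given $Z$.

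Run the given attack on $(U,Z)$. For $i\in T_J$, draw $V_i'$ uniformly from the cell indexed by $Z_i'$, and otherwise keep $V'_i=V_i$. Output $Y_i=\psi_i(V'_i)$.

Under the modified law, $V'$ is uniform on the cell $Z'$ given $(U,Z')$, so $Y$ is obtained from $Z'$ by a fixed channel. Under the true law, $P_{UY}$ is thus within $5\theta$ of some $\pi\otimes Q'$. Hence $\mathbb E\,\mathrm{TV}(P_{U|Y},\pi)\le10\theta$.

By maximal coupling and Fano's inequality, two laws on $[M]$ at distance $t$ have entropies differing by at most $t\log M+h(t)$. Concavity now gives $I(U;Y)\le\eta$. ∎

From now on $Z$ has the uniform law $\mu$ on $[q]^m$. None of our bounds depends on $q$.

## 3 Adversarial Attacks Over a Subset Chosen in Advance

We will bound the density of the values that the attacker writes. This limits what the output reveals about the subset, and so allows a short list. The bound is enforced by using soft maxima and minima.

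Let $F$ map a finite product probability space to $[0,1]$. Let $\mathbb E_A$ average over the coordinates in $A$, and for $s\neq0$ define
$$S_A^sF=\tfrac1s\log\mathbb E_A\,e^{sF}.$$
This is nondecreasing in $F$ and in $s$, and $S_A^sS_B^s=S^s_{A\cup B}$ for disjoint $A,B$. For $s>0$, the Gibbs variational formula states that
$$S_A^sF=\max_\nu\Big\{\mathbb E_\nu F-\frac{D(\nu)}s\Big\},\qquad S_A^{-s}F=\min_\nu\Big\{\mathbb E_\nu F+\frac{D(\nu)}s\Big\}.\tag{2}$$
Here $\nu$ ranges over laws on the coordinates in $A$, and $D(\nu)$ is relative entropy to their original law. The optimizers have densities proportional to $e^{\pm sF}$, hence at most $e^s$.

For disjoint $A,B$ and $r,\rho>0$ we also have
$$S_A^rS_B^{-\rho}F\le S_B^{-\rho}S_A^rF.\tag{3}$$
Indeed, put $G(\nu,\nu')=\mathbb E_{\nu\otimes\nu'}F-D(\nu)/r+D(\nu')/\rho$. By (2), the left side is at most $\max_\nu\min_{\nu'}G$, and the right side is at least $\min_{\nu'}\max_\nu G$.

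### 3.1 A Variance Inequality

The next lemma is a soft version of the influence theorem of Bourgain, Kahn, Kalai, Katznelson and Linial [12]. We follow their method of sorting and binary expansion, and add a clipping step.

**Lemma 3.1.** *Let $r\ge1$ be an integer, and put $o_i=S_{\{i\}}^rF-S_{\{i\}}^{-r}F$ and $O_i=\mathbb Eo_i$. Then*
$$\operatorname{Var}F\le\sum_iO_i\Big(\frac5r+2\cdot3^r\sqrt{O_i}\Big).$$
*In particular, if every $O_i\le36^{-r}$, then $\operatorname{Var}F\le\frac6r\sum_iO_i$.*

*Proof (of Lemma 3.1).* Both sides are continuous in the coordinate laws. Approximating these by dyadic laws and splitting atoms, we may assume that each coordinate is uniform on $\{0,\dots,2^\ell-1\}$.

*Sorting.* Fix a coordinate $j$ and values $a<a'$. Replace the restrictions of $F$ to $x_j=a$ and $x_j=a'$ by their pointwise minimum and maximum, respectively. This preserves the variance and $O_j$.

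It does not increase any other $O_i$. To see this, let $L(v)=\log\sum_xe^{sv(x)}$ with $s=\pm r$. Then
$$L(v\wedge w)+L(v\vee w)\le L(v)+L(w),$$
since the two sums on the left have the same total as those on the right and are at least as far apart.

Each nontrivial replacement permutes the values of $F$ and increases $\sum_xF(x)\sum_jx_j$. After finitely many replacements, $F$ is therefore nondecreasing in every coordinate.

*Clipping.* On each line in direction $i$, let $F_i$ be $F$ clipped to the interval $[\alpha,\beta]=[S_{\{i\}}^{-r}F,\,S_{\{i\}}^rF]$. For $y=r(F-\beta)$ we have $\mathbb E_ie^y=1$ and $y_+^2\le2(e^y-1-y)$. Thus $\mathbb E_i(F-\beta)_+^2\le2(\beta-\mathbb E_iF)/r$. Adding the corresponding bound at $\alpha$ gives
$$\|F-F_i\|_2^2\le2O_i/r.\tag{4}$$

*Binary expansion.* Write each coordinate as $\ell$ fair bits and use the Fourier–Walsh expansion. For a set $B$ of bits, let $b_i$ count those belonging to coordinate $i$.

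On each line in direction $i$, the function $F_i$ is a constant plus a nonnegative combination of threshold functions, of total weight at most $o_i$. Flipping the $j$-th least significant bit changes a threshold function with probability at most $2^{j-\ell}$. Let $\partial_j$ be the difference across that bit. Since $0\le\partial_jF_i\le1$,
$$\sum_Bb_i\widehat F_i(B)^2=\frac14\sum_{j=1}^{\ell}\mathbb E(\partial_jF_i)^2\le\frac{O_i}2.\tag{5}$$

The Bonami–Beckner inequality [13, Chapter 9] gives $\sum_{|B|\le r}\widehat G(B)^2\le3^r\|G\|_{4/3}^2$ for every function $G$ of fair bits. Take $G=F_i-\mathbb E_iF_i$, for which $|G|\le o_i\le1$. Then
$$\sum_{|B|\le r,\ b_i\ge1}\widehat F_i(B)^2\le3^rO_i^{3/2}.\tag{6}$$

Finally, set $w_i(B)=1$ if $|B|\le r$ and $b_i\ge1$, and set $w_i(B)=\min(1,b_i/r)$ otherwise. Then $w_i\le1$, and $\sum_iw_i(B)\ge1$ for nonempty $B$. Therefore
$$\operatorname{Var}F\le\sum_{i,B}w_i(B)\widehat F(B)^2\le2\sum_i\|F-F_i\|_2^2+2\sum_{i,B}w_i(B)\widehat F_i(B)^2.$$
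Inserting (4), (5) and (6) proves the inequality. The last assertion uses $2^{1-r}\le1/r$. ∎

### 3.2 Defeating One Receiver

A receiver can be described by scores $g_u(z)$, one for each label. We find a small random subset on which the attacker can lower the true label's score to a level that, on average, is attainable without any information.

**Lemma 3.2.** *Let $r\ge1$ be an integer such that $\delta=12M^2/(\theta^2r)<1$, and put $\rho=Mr/\theta$. For any $g_1,\dots,g_M:[q]^m\to[0,1]$, there are constants $c_u$ and a set $W$ with $|W|\le r36^r$ such that*
$$\sum_u\pi_uc_u\le\max_z\sum_u\pi_ug_u(z)+\theta,\tag{7}$$
$$\mathbb E\sum_u\big(S_T^{-\rho}g_u(Z)-c_u\big)_+^2\le\theta^2.\tag{8}$$
*Here $T=W\cup R$, and $R$ is a $\delta$-random set independent of $Z$.*

*Proof (of Lemma 3.2).* Fix for now a set $W$ and a number $t\in[\delta/(2M),\delta/M]$. Define independent symbols $\omega_i\in[q]\cup\{*_0,*_1,\dots,*_M\}$. For $i\in W$, let $\omega_i=*_0$. For $i\notin W$, let
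$$\omega_i=\begin{cases}Z_i&\text{with probability }1-\delta,\\ *_u&\text{with probability }t,\text{ for each }u\in[M],\\ *_0&\text{with probability }\delta-Mt.\end{cases}$$
The set $T$ of starred positions has the law in the statement. Let $A_u$ be the set of positions marked $*_u$, and define
$$H_u(\omega)=S^r_{A_u}S^{-\rho}_{T\setminus A_u}g_u,$$
evaluated at the unstarred values. Thus each label pushes its score up on its own positions, against opposition on all other starred positions. We will choose $W$ and $t$ so that every $H_u$ is nearly constant.

*One coordinate.* Fix $u$, fix $i\notin W$, and fix all symbols other than $\omega_i$. Write $f(\omega_i)=H_u(\omega)$. Put $f^+=f(*_u)$, and let $f^-$ be the common value of $f$ at the other stars. With $z$ uniform on $[q]$, inequality (3) and $\rho\ge r$ give
$$f^-\le-\tfrac1r\log\mathbb E_ze^{-rf(z)}\le\mathbb E_zf(z)\le\tfrac1r\log\mathbb E_ze^{rf(z)}=f^+.$$
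Averaging over the full law of $\omega_i$, we obtain
$$\mathbb Ee^{rf}\le e^{rf^+},\qquad\mathbb Ee^{-rf}\le e^{-rf^-},\qquad\mathbb Ef-f^-\ge t(f^+-f^-).$$

Let $\Delta_{i,u}$ be the mean of $f^+-f^-$ over the other symbols, and let $\Phi_W(t)=\sum_u\mathbb EH_u\in[0,M]$. The preceding bounds and the product rule yield
$$O_i(H_u)\le\Delta_{i,u},\qquad\Phi_W(t)-\Phi_{W\cup\{i\}}(t)\ge t\sum_u\Delta_{i,u},\qquad\Phi_W'(t)=\sum_u\sum_{i\notin W}\Delta_{i,u}.\tag{9}$$

*Choice of $W$ and $t$.* As in sharp-threshold arguments [14], we look for a parameter value at which the derivative is small. Put $\lambda=\delta\,36^{-r}/(2M)$ and
$$\Psi(t)=\min_W\{\Phi_W(t)+\lambda|W|\}.$$
This function is Lipschitz, with values in $[0,M]$. Hence it is differentiable at some interior point $t$ with $\Psi'(t)\le2M^2/\delta$.

Let $W$ be a minimizer at this $t$. Then $\Phi'_W(t)=\Psi'(t)$ and $|W|\le M/\lambda\le r36^r$. Minimality and (9) give $\Delta_{i,u}\le\lambda/t\le36^{-r}$ for all $u$ and all $i\notin W$. By Lemma 3.1,
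$$\sum_u\operatorname{Var}H_u\le\frac6r\cdot\frac{2M^2}\delta=\theta^2.$$
Set $c_u=\mathbb EH_u$. Since $S_T^{-\rho}g_u\le H_u$, this proves (8).

*Combining the labels.* Fix $\omega$. Let $\nu_u$ be the law on the positions $A_u$ that attains the outer maximum in $H_u$, so that $D(\nu_u)\le r$. The sets $A_u$ are disjoint, so we can form the product $\nu$ of these laws and the uniform law on $A_0$. Using its marginal on $T\setminus A_u$ in the inner minimum of (2) gives
$$H_u(\omega)\le\mathbb E_\nu g_u+Mr/\rho=\mathbb E_\nu g_u+\theta.$$
The law $\nu$ is the same for every $u$. Multiplying by $\pi_u$, summing, and averaging over $\omega$ proves (7). ∎

### 3.3 Defeating All Receivers with a Short List

**Theorem 3.3.** $k_{\rm com}(m,N)\le C\,(m/\log2N+m/\log m)$.

*Proof (of Theorem 3.3).* Put $b=\log\min(N,m)$. We may assume that $b$ exceeds a large constant depending on $M$ and $\theta$. Otherwise, for large $C$, the attacker may overwrite every coordinate.

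Take $r=\lfloor\theta b/(10M)\rfloor$, with $\delta$ and $\rho$ as in Lemma 3.2. Then $\rho\le b/10$ and $36^r\le m^{1/5}$. For large $b$ we therefore have
$$\delta<1,\qquad r36^r\le\delta m,\qquad\frac1{\delta m}\le\theta,\qquad\frac{Me^\rho}{\sqrt N}\le\theta.\tag{10}$$
Let $k=\lfloor3\delta m\rfloor=O(M^3\theta^{-3}m/b)$.

For $|T|\le k$, consider the attacks that redraw $Z_T$ from a law depending on $(U,Z)$ whose density with respect to the uniform law is at most $e^\rho$. Let $\mathcal P_T$ be the resulting compact convex set of laws of $(U,Z')$. Since the untouched coordinates are uniform,
$$P(u,z)\le e^\rho q^{-m}\qquad\text{for all }P\in\mathcal P_T.\tag{11}$$
Let $\mathcal P$ be the convex hull of the sets $\mathcal P_T$. By the minimax theorem,
$$\min_{P\in\mathcal P,\,Q}\mathrm{TV}(P,\pi\otimes Q)=\max_{0\le g_u\le1}\Big\{\min_{P\in\mathcal P}\mathbb E_Pg_U(Z')-\max_z\sum_u\pi_ug_u(z)\Big\}.\tag{12}$$

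Given $g$, draw the set $T$ of Lemma 3.2 independently of $(U,Z)$. Redraw $Z_T$ with density proportional to $e^{-\rho g_U}$. By (2), the conditional mean of $g_U(Z')$ is at most $S_T^{-\rho}g_U(Z)$. By (8) and Cauchy–Schwarz, its overall mean is at most $\sum_u\pi_uc_u+\theta$.

If $|T|>k$, use the empty attack instead. By (10) and Chebyshev's inequality, this happens with probability at most $\theta$. Together with (7), these estimates bound (12) by $3\theta$.

Write a minimizer in (12) as a mixture of laws $P_T\in\mathcal P_T$, and sample $N$ independent components of the mixture. By (11), each entry of their average has standard deviation at most $e^\rho q^{-m}/\sqrt N$. The expected $\ell_1$ distance between the average and the mixture is thus at most $Me^\rho/\sqrt N\le\theta$. This is the soft-covering argument of Wyner [15].

Fix a sample that meets this bound, and let $J$ select one of its $N$ components uniformly. This committed attack satisfies (1), and Lemma 2.2 finishes the proof. ∎

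Theorem 3.3 shows that once $N\to\infty$, however slowly, $o(m)$ coordinates can erase any label with a fixed number of values. The proof establishes existence and does not give an efficient algorithm.

The coalition bound from the introduction also follows. Let $B_1,\dots,B_M$ cover $[q]^m$. Apply Lemma 3.2 with $g_u=1-\mathbf 1_{B_u}$, uniform $\pi$, $\theta\le1/(2M)$, and $r$ chosen as above for $N=m$. By (7), some $c_u\le1-1/(2M)$. Whenever $T$ cannot move $Z$ into $B_u$, we have $S_T^{-\rho}g_u(Z)=1$. By (8), this has probability at most $4M^2\theta^2$. Averaging over $T$ gives one coalition of size $O_{M,\theta}(m/\log m)$ that reaches $B_u$ with probability $1-O(M^2\theta^2)$.

## 4 Adversarial Attacks Over a Subset Chosen from the Data

When $J$ may depend on the data, the same tradeoff continues down to $\sqrt m$. We modify Marton's sequential coupling [4] so that its set of redrawn coordinates resembles a $\delta$-random set. The entropy estimate below is a coupling form of reverse hypercontractivity [16], and we prove it directly.

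**Theorem 4.1.** $k_{\rm any}(m,N)\le C\,(m/\log2N+\sqrt m)$.

*Proof (of Theorem 4.1).* As before, we may assume that $N$ is large. Put
$$\rho=\tfrac14\log N,\qquad\delta=\frac{1+\log M}{\theta\rho}<1,\qquad k=\Big\lceil\frac{\delta m+\sqrt{m\log M}}\theta\Big\rceil .$$
Let $\Lambda$ be the following law of $(Z,T,Z')$: the vector $Z$ is uniform, $T$ is an independent $\delta$-random set, and $Z'$ is $Z$ redrawn uniformly on $T$.

*One coordinate.* Let $f$ be a density with respect to the uniform law on $[q]$. Define
$$f_0=\min(f,1),\quad a=f-(1-\delta)f_0,\quad b=1-(1-\delta)f_0,\quad s=\mathbb Ea=\mathbb Eb.$$
Give the event $\{i\notin T,\ Z_i=Z_i'=z\}$ density $(1-\delta)f_0(z)$. Give the event $\{i\in T,\ Z_i=z,\ Z_i'=z'\}$ density $a(z)b(z')/s$. Then $Z_i$ has density $f$ and $Z'_i$ is uniform.

Let $\phi(x)=x\log x-x+1$, so that $\mathbb E\phi(f)$ is the relative entropy of $f$. By Pinsker's inequality,
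$$P(i\in T)=s\le\delta+\sqrt{\mathbb E\phi(f)/2}.$$
The relative entropy of this coupling to one coordinate of $\Lambda$ equals
$$\mathbb E\big[(1-\delta)\phi(f_0)+\delta\phi(a/\delta)+\delta\phi(b/\delta)\big]-\delta\phi(s/\delta).$$
The ratio $\phi(1+x)/x^2$ is decreasing and tends to $1/2$ at $x=0$. We use this to bound the bracket pointwise.

- Where $f\ge1$, the bracket equals $\delta\phi(1+(f-1)/\delta)\le\phi(f)/\delta$.
- Where $f<1$, it is at most $\phi(f)+(1-\delta)^2(1-f)^2/(2\delta)\le\phi(f)/\delta$.

The relative entropy is therefore at most $\mathbb E\phi(f)/\delta$.

*All coordinates.* Given $U=u$, apply this coupling successively, with $f$ the conditional density of $Z_i$ given $U=u$ and $Z_1,\dots,Z_{i-1}$. Call the resulting law $\Gamma_u$. Under it, $Z$ has its correct conditional law and $Z'$ is uniform. The chain rule, Cauchy–Schwarz and $I(U;Z)\le\log M$ give
$$\sum_u\pi_uD(\Gamma_u\|\Lambda)\le\frac{\log M}\delta,\qquad\mathbb E|T|\le\delta m+\sqrt{m\log M}.$$

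Let $w_u=d\Gamma_u/d\Lambda$, and let $\tilde w_u=w_u\mathbf 1\{w_u\le e^\rho,\ |T|\le k\}$. We have $\mathbb E_{\Gamma_u}(\log w_u)_+\le D(\Gamma_u\|\Lambda)+1$. By Markov's inequality, the truncation removes mass at most $2\theta$ on average over $U$.

*The list.* Draw independent $\delta$-random sets $T_1,\dots,T_N$, and define the nonnegative measure
$$\widehat\Gamma(u,z,j,z')=\tfrac1N\,\pi_u\,\tilde w_u(z,T_j,z')\,\Lambda(z,z'\mid T_j).$$
Each entry of its $(u,z)$-marginal is an average of $N$ independent terms in $[0,\pi_ue^\rho q^{-m}]$. The mean of this marginal is within $2\theta$ of $P_{UZ}$ in $\ell_1$. The same statements hold for the $(u,z')$-marginal and $\pi\otimes\mu$. Since $e^\rho/\sqrt N=e^{-\rho}\le\theta$, some list satisfies
$$\|\widehat\Gamma_{UZ}-P_{UZ}\|_1+\|\widehat\Gamma_{UZ'}-\pi\otimes\mu\|_1\le6\theta.$$
Sets of size greater than $k$ carry no mass, and we replace them by the empty set.

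Given $(U,Z)$, the attacker draws $(J,Z')$ from the conditional law under $\widehat\Gamma$, and makes no change where that law is undefined. The resulting joint law has $\ell_1$ distance $\|\widehat\Gamma_{UZ}-P_{UZ}\|_1$ from $\widehat\Gamma$. Hence $\mathrm{TV}(P_{UZ'},\pi\otimes\mu)\le3\theta$, and Lemma 2.2 applies. ∎

## 5 Lower Bounds for Gaussian Random Variables

We now show how far these attacks can be improved. As in [1], the data are independent Gaussians. Rescaling a coordinate does not affect a subset attack, so we take unit variances.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $X\sim\mathcal N(0,I_m)$ and fix $\gamma\in(0,1/4)$. In each case below, there is a binary label for which every $(N,k)$-attack of the stated kind leaves $I(U;Y)\ge\log2-h(2\gamma)-o(1)$ as $m\to\infty$.*

1. *The attack is arbitrary and $k\log(2N^2/\gamma)\le\gamma^2m/12$.*
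2. *The attack is arbitrary and $k\le c_0\gamma\sqrt m$.*
3. *The attack is committed and $k\le c_0\gamma m/\log^2m$.*

*Proof (of Theorem 5.1).* By Fano's inequality, it suffices to give an asymptotically balanced label and a decoder with error at most $2\gamma$. We may assume $k\ge1$.

(1) Write $\Sigma_A(y)=\sum_{i\in A}y_i$, and let $U=\operatorname{sign}\Sigma_{[m]}(X)$. We use a consistency test of the kind common in robust mean estimation [17].

Put $\tau^2=2k\log(2N^2/\gamma)$. Except with probability $\gamma$, we have $|\Sigma_A(X)|\le\tau$ for every set $A$ of the form $T_j$ or $T_j\setminus T_l$. This follows from a union bound over at most $N^2$ nonempty sets. Assume that this event holds.

Call an index $l$ *consistent* if $|\Sigma_{T_j\setminus T_l}(Y)|\le\tau$ for all $j$. The true index $J$ is consistent. The decoder takes the first consistent $l$ and outputs the sign of $\Sigma_{[m]\setminus T_l}(Y)$. Since $Y=X$ outside $T_J$,
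$$\Sigma_{[m]\setminus T_l}(Y)-\Sigma_{[m]}(X)=\Sigma_{T_J\setminus T_l}(Y)-\Sigma_{T_l\setminus T_J}(X)-\Sigma_{T_J}(X).$$
The right side has absolute value at most $3\tau$. The error probability is therefore at most
$$\gamma+P(|\Sigma_{[m]}(X)|\le3\tau)\le\gamma+\frac{6\tau}{\sqrt{2\pi m}}\le2\gamma.$$

(2) Let $U$ be the majority of the signs of the $X_i$, and apply the same rule to $Y$. An error requires $|\sum_i\operatorname{sign}X_i|\le2k$, which has probability $O(k/\sqrt m)$.

(3) We use the theorem of Ajtai and Linial [8]. It gives a function $f$ of $m$ fair bits, with values in $\{0,1\}$ and mean $1/2+o(1)$, that has the following property. For every set $T$ of size at most $\epsilon m/\log^2m$, the bits outside $T$ fail to determine $f$ with probability $O(\epsilon)$.

Let $U=f(\operatorname{sign}X)$ and decode by $f(\operatorname{sign}Y)$. Since $J$ is independent of $X$, the error probability is $O(c_0\gamma)$. ∎

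Choosing $\gamma$ with $h(2\gamma)<\log2-\eta$ gives the lower bounds of Theorem 2.1. For polynomially long lists, selecting the subset after seeing the data thus saves only a constant factor in the worst case.

One range is not settled. For committed attacks with superpolynomial $N$, our bounds differ by a factor of at most $O(\log m)$. By the argument in case (3), an upper bound of $o(m/\log m)$ there would also improve the Kahn–Kalai–Linial bound [7] on the resilience of Boolean functions.

## References

[1] J. Yi, R. Mudumbai, W. Xu. Derivation of information-theoretically optimal adversarial attacks with applications to robust machine learning. arXiv:2007.14042, 2020.

[2] Y. Wang, S. Aeron, A. S. Rakin, T. Koike-Akino, P. Moulin. Robust machine learning via privacy/rate-distortion theory. arXiv:2007.11693, 2020.

[3] S. Marano, V. Matta, L. Tong. Distributed detection in the presence of Byzantine attacks. *IEEE Trans. Signal Process.*, 2009.

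[4] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[5] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.

[6] M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

[7] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[8] M. Ajtai, N. Linial. The influence of large coalitions. *Combinatorica*, 1993.

[9] E. Friedgut. Influences in product spaces: KKL and BKKKL revisited. *Combin. Probab. Comput.*, 2004.

[10] Y. Filmus, L. Hambardzumyan, H. Hatami, P. Hatami, D. Zuckerman. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. *ICALP*, 2019.

[11] E. Chattopadhyay, M. Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. Preprint, 2026. (Cited from memory and not used in the proofs.)

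[12] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, N. Linial. The influence of variables in product spaces. *Israel J. Math.*, 1992.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] E. Friedgut, G. Kalai. Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.*, 1996.

[15] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[16] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.

[17] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
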